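# A Sharp Kurtosis Threshold for the Monotonicity of the Predictive Risk of the Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one more observation lowers the Kullback–Leibler predictive risk when a $p$-variate normal model, with unknown mean and unrestricted covariance matrix, is fitted by maximum likelihood to nonnormal data. We assume that the true distribution has a finite nonsingular covariance matrix and that the risk at sample size $n-1$ is finite. Under these assumptions, the risk strictly decreases from $n-1$ to $n$ for every true distribution if $n\le20p$. It strictly decreases at every such $n$ if Mardia's kurtosis is at most $K_p=p^2+p(p+1)/(2c)$, where $c\approx0.01073$ is an explicit constant. This condition covers all log-concave distributions. The threshold $K_p$ is the best possible in every dimension, and the range $n\le20p$ is the best possible up to the constant. Under either condition, the ordinary cross-validation (CV) criterion is biased upward, and exactly one member of the class of weighted CV criteria is unbiased.

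*AMS 2000 subject classifications.* Primary 62H12; Secondary 62B10.

*Key words:* Cross-validation criterion, Kullback–Leibler discrepancy, Learning curve, Log-concave distribution, Model misspecification, Multivariate kurtosis, Risk monotonicity.

## 1. Introduction

Suppose that $p$-dimensional observations $y_1,\ldots,y_n$ come from the true model

$$M^*:\quad y_1,\ldots,y_n\sim i.i.d.,\qquad \mathrm E[y]=\mu^*,\quad \mathrm{Cov}[y]=\Sigma^*,\tag{1}$$

where $\Sigma^*$ is positive definite and the distribution is otherwise arbitrary. The data are analyzed with the candidate model

$$M:\quad y_1,\ldots,y_n\sim i.i.d.\ \mathrm N_p(\mu,\Sigma),\tag{2}$$

in which $\theta=(\mu,\Sigma)$ is unrestricted. Let $\psi(y|\theta)$ be $-2$ times the normal log-density, let $\hat\theta_n=(\bar y,S)$ be the maximum likelihood estimator, and let $y_0$ be a future observation. The predictive risk per observation is

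$$r_n=\mathrm E[\psi(y_0|\hat\theta_n)].\tag{3}$$

We put $r_n=\infty$ if $S$ is singular with positive probability. The sequence $r_n$ is called the learning curve.

The sign of $r_{n-1}-r_n$ matters for cross-validation. The CV criterion of Stone (1974) is used to estimate $R_{\rm PD}=nr_n$, but its expectation is $nr_{n-1}$. Yanagihara, Yuan, Fujisawa, and Hayashi (2006) embedded it in a class $\mathrm{CV}(\lambda)$, $0\le\lambda\le1$, in which the validated observation keeps weight $1-\lambda$. Their class contains an unbiased member only if $r_n\le r_{n-1}$. They established this inequality asymptotically, and their Example 1 asserts it for (2) under every true model (1). Later work, such as Zou, Rahnama Rad, and Maleki (2026), bounds the size of the bias of CV in high dimensions for smooth, strongly convex estimators.

The same inequality has been studied in learning theory, where Viering, Mey, and Loog (2019) posed the monotonicity of learning curves as an open problem. Loog, Viering, and Mey (2019) proved monotonicity for the normal model with known covariance matrix. They also gave misspecified counterexamples for the univariate normal model with known mean and unknown variance. Bousquet *et al.* (2022) showed how to modify a classifier so that it becomes monotone. The closest result to ours is that of Sellke and Yin (2025). They proved that $r_n$ is decreasing, and in fact completely monotone, when the true distribution is itself normal. In that case the Wishart distribution gives $r_n$ explicitly. We know of no earlier finite-sample guarantee for (2) over a nonparametric class of true distributions.

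In this paper, we show that monotonicity is guaranteed by a bound on one affine invariant of the true distribution, Mardia's (1970) kurtosis, and we find the exact bound. Provided that $r_{n-1}$ is finite, $r_n<r_{n-1}$ holds whenever the kurtosis is at most $K_p\approx p^2+46.6\,p(p+1)$. It holds with no condition on the kurtosis when $n\le20p$. Above $K_p$ the inequality can fail. Thus the assertion in Example 1 of Yanagihara *et al.* (2006) is false in general, although it is true for a very large class of populations.

Section 2 states the monotonicity theorem. Section 3 shows that its conditions are sharp. Section 4 applies the results to the class $\mathrm{CV}(\lambda)$ and to block-diagonal covariance structures. Section 5 concludes. The proofs are collected in an appendix.

## 2. Monotonicity of the Predictive Risk

Let

$$\varepsilon=\Sigma^{*-1/2}(y-\mu^*),\qquad \rho=\|\varepsilon\|^2,\qquad \beta=\mathrm E[\rho^2].$$

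Then $\mathrm E[\rho]=p$, and $\beta\in[p^2,\infty]$ is Mardia's kurtosis. A normal population has $\beta=p(p+2)$. Define

$$\Phi(t)=t^2+t+\log(1-t)\quad(0\le t<1),\qquad c=\max_{T>0}\left\{-\frac1{T^2}\,\Phi\!\left(\frac{T}{1+T}\right)\right\},\tag{4}$$

and

$$K_p=p^2+\frac{p(p+1)}{2c}.\tag{5}$$

Numerically, $c\approx0.01073$, and the maximum is attained at $T_*\approx4.4$. Hence $K_1\approx94$ and $K_6\approx1990$. The proofs use only the definition of $c$ and the bounds

$$1/128<c\le1/24,\tag{6}$$

which are checked in Appendix A.2. In particular, $K_p\ge13p^2+12p$.

The following theorem is our main result (see Appendices A.1–A.3 for the proof).

**THEOREM 1.** *Under the true model* (1), *suppose that $r_{n-1}<\infty$. Then $r_n<r_{n-1}$ if any one of the following conditions holds:*

1. $n\le20p$.
2. $\beta\le K_p$.
3. $\mathrm E[\rho^2\,1(\rho>2n)]\le11p^2$.

*Moreover, if $n\ge3p$ and $\beta<\infty$, then*

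$$r_{n-1}-r_n>\frac{c\,(K_p-\beta)}{n^2}.\tag{7}$$

The theorem needs no symmetry and no independence among the coordinates, and Condition 1 needs no moment beyond the second. The assumption $r_{n-1}<\infty$ excludes only the case in which $r_n\le r_{n-1}$ is trivial. Once the risk is finite, it remains finite at all larger sample sizes.

Condition 2 does not involve $n$, so it makes the entire learning curve monotone. Condition 3 shows that every population with finite fourth moments has a learning curve that is nonincreasing from some sample size onward.

**EXAMPLE 1.** Suppose that $y$ has a log-concave density. Let $X$ be a coordinate of $\varepsilon$, and let $X'$ be an independent copy of $X$. Then $Z=|X-X'|$ has a log-concave density on $[0,\infty)$. Such a variable satisfies $\mathrm E[Z^4]\le6(\mathrm E[Z^2])^2$ (Karlin, Proschan, & Barlow, 1961). This reads $2\mathrm E[X^4]+6\le24$, so $\mathrm E[X^4]\le9$. By the Cauchy–Schwarz inequality,

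$$\beta=\sum_{i,j}\mathrm E[\varepsilon_i^2\varepsilon_j^2]\le9p^2<K_p.$$

Thus, for every log-concave population in every dimension, the learning curve is strictly decreasing wherever it is finite.

**EXAMPLE 2.** Suppose that $y$ is an affine function of finitely many independent standardized variables whose fourth moments are at most $\kappa$, where $\kappa\ge3$. Then $\rho$ is a quadratic form in these variables, and its matrix is a projection of rank $p$. Hence $\beta\le p^2+(\kappa-1)p$, and Condition 2 holds whenever $\kappa\le12p+13$.

Condition 2 also holds for the multivariate $t$ distribution with $\nu\ge4.5$ degrees of freedom, since then $\beta=p(p+2)(\nu-2)/(\nu-4)\le5p(p+2)$.

The proof of Theorem 1 replaces the random covariance matrix by two scalars attached to one observation: its leverage $h$ and its squared distance $\rho$. We first bound $r_{n-1}-r_n$ from below by the expectation of an explicit function of $(h,\rho)$. The joint distribution of this pair is unknown, but it always satisfies

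$$\mathrm E[h]=\frac{p+1}{n},\qquad \mathrm E[\rho]=p,\qquad \mathrm E\!\left[\frac1h\,\Big|\,\rho\right]\le\frac{n+\rho}{1+\rho}.\tag{8}$$

We then construct a minorant of the function whose expectation is controlled by (8) and $\beta$.

Leave-one-out identities for leverages are standard; see Mourtada (2022) for their use in least squares. Yanagihara *et al.* (2006, Appendix A.3) also combine a deletion formula with Jensen's inequality. The additional ingredients here are the conditional constraint in (8) and the minorant, which together yield the exact threshold.

## 3. Distributions for Which the Risk Increases

The next theorem shows that Condition 2 cannot be relaxed, and that Condition 1 can be relaxed only in its constant (see Appendix A.4 for the proof).

**THEOREM 2.** *The following statements hold:*

1. *Let $p\ge1$ and $K>K_p$. For every sufficiently large $n$, there is a distribution on $\mathbb R^p$ with compact support and bounded density such that $\beta<K$ and $r_{n-1}<r_n<\infty$.*
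2. *There is an absolute constant $C$ such that, for all $p\ge1$ and $n\ge Cp$, some mixture of two centered spherical normal distributions on $\mathbb R^p$ satisfies $r_{n-1}<r_n<\infty$.*

In both parts the distribution depends on $n$. Together, Theorems 1 and 2 show that $K_p$ is the largest kurtosis bound that guarantees a nonincreasing learning curve.

The extremal distributions explain the form of (5). Almost all their mass lies near the sphere $\rho=p$, and this part contributes about $p(p+1)/2$ to $n^2(r_{n-1}-r_n)$. The remaining mass is of order $n^{-2}$ and lies near $\rho=T_*n$. It contributes about $-c$ for each unit that it adds to the kurtosis. The two contributions cancel at $\beta=K_p$.

Yanagihara *et al.* (2006) write the bias of CV as $R_1+R_2/2$, where $R_1$ and $R_2$ are the linear and quadratic terms of a Taylor expansion. For the normal model they prove $R_1>0$, while their argument for $R_2>0$ requires $\psi$ to be convex in $\theta$. The normal discrepancy is not convex in $(\mu,\Sigma)$, and Theorem 2 shows that the sum can indeed be negative.

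## 4. Application to Cross-Validatory Criteria and Covariance Structures

Let $\hat\theta_i(\lambda)$ minimize $\sum_j\psi(y_j|\theta)-\lambda\psi(y_i|\theta)$. The criteria of Yanagihara *et al.* (2006) are

$$\mathrm{CV}(\lambda)=\sum_{i=1}^n\psi(y_i|\hat\theta_i(\lambda)),\qquad0\le\lambda\le1.$$

The following corollary describes when this class contains an unbiased estimator (see Appendix A.5 for the proof).

**COROLLARY 1.** *Consider the candidate model* (2), *and suppose that $r_{n-1}<\infty$. Under any condition of Theorem 1, there is exactly one $\lambda_0\in[0,1]$ such that $\mathrm E[\mathrm{CV}(\lambda_0)]=R_{\rm PD}$, and $0<\lambda_0<1$. Under the distributions of Theorem 2, $\mathrm E[\mathrm{CV}(\lambda)]<R_{\rm PD}$ for every $\lambda\in[0,1]$.*

Thus, under the conditions of Theorem 1, moving $\lambda$ slightly below 1 reduces the bias at the actual sample size. For the distributions of Theorem 2, it makes the bias worse.

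Next, let the candidate model have an unrestricted mean and a block-diagonal covariance matrix with unrestricted blocks. Its likelihood factorizes, so its risk is the sum of the risks (3) of the blocks. This is true however the blocks depend on one another in the population. Theorem 1 therefore gives the following result.

**COROLLARY 2.** *Suppose that the block-diagonal model has finite risk at sample size $n-1$, and that the marginal distribution of each block satisfies one of the conditions of Theorem 1, with $p$ replaced by the size of that block. Then the risk is strictly smaller at sample size $n$.*

For the diagonal model, it suffices that every coordinate has kurtosis at most $K_1$. The six populations simulated by Yanagihara *et al.* (2006) are generated from independent variables with fourth moments below 22. By Example 2, all six satisfy Condition 2 for both the diagonal and the saturated model.

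## 5. Conclusion

We determined how much nonnormality, measured by Mardia's kurtosis, the normal maximum likelihood estimator can tolerate before an additional observation may raise its risk. Wherever the risk is finite, it decreases if $\beta\le K_p$, and no larger threshold has this property. It also decreases for every population with a nonsingular covariance matrix while $n\le20p$. An increase is therefore possible only when the sample is large relative to the dimension and the kurtosis is far above its normal value.

The constant 20 is not claimed to be optimal. The proof uses the fact that every leverage is at least $1/n$ when the mean is estimated, so it does not cover the model with known mean. Covariance structures other than block-diagonal ones, including factor models, remain open.

## Appendix

### A.1. An Identity for the Decrement of the Risk

The difference $r_{n-1}-r_n$ is affine invariant, so we assume $\mu^*=0$ and $\Sigma^*=I_p$. Put

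$$v_i=(1,y_i')',\qquad A_m=\sum_{i=1}^mv_iv_i',\qquad \mathrm E[v_iv_i']=I_{p+1}.$$

Block inversion gives $|A_n/n|=|S|$ and $n\operatorname{tr}A_n^{-1}=1+\bar y'S^{-1}\bar y+\operatorname{tr}S^{-1}$. Hence

$$r_m=p\log(2\pi)-1+\mathrm E\left[\log|A_m/m|+m\operatorname{tr}A_m^{-1}\right].\tag{A1}$$

For $z>0$ we have $\log z+1/z\ge1/(2z)$ and $|\log z|\le z+1/z$. It follows that $r_m<\infty$ if and only if $\mathrm E[\operatorname{tr}A_m^{-1}]<\infty$, and that $\log|A_m|$ is then integrable. In particular, $r_{n-1}<\infty$ implies $r_n<\infty$ and $n\ge p+2\ge3$.

Assume $r_{n-1}<\infty$, and write

$$A=A_n,\qquad v=v_1,\qquad \rho=\|y_1\|^2,\qquad s=\|v\|^2=1+\rho,$$

$$Q=(A-vv')^{-1},\qquad\tau=v'Qv,\qquad h=v'A^{-1}v=\frac{\tau}{1+\tau}.$$

Also let

$$g(h)=-\log(1-h)-h,\qquad \ell_n=n\log\frac n{n-1}-1=ng(1/n).$$

The power series of $g$ shows that $1/(2n)<\ell_n\le1/n$.

**LEMMA A.1.** *We have $1/n\le h<1$, the relations* (8) *hold, and*

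$$\mathrm E[1/\tau\mid y_1]\le(n-1)/s.\tag{A2}$$

*Furthermore, $r_{n-1}-r_n=\mathrm E[D]$, where*

$$D=\frac{(nh-1)\|A^{-1}v\|^2}{1-h}-g(h)+\ell_nh.\tag{A3}$$

*Proof.* Block inversion gives $nh=1+(y_1-\bar y)'S^{-1}(y_1-\bar y)\ge1$. The $n$ leverages sum to $p+1$ and are exchangeable, so $\mathrm E[h]=(p+1)/n$.

The Cauchy–Schwarz inequality gives $s^2\le\tau\,v'(A-vv')v$, and $\mathrm E[v'(A-vv')v\mid y_1]=(n-1)s$. This proves (A2). The last relation in (8) follows from $1/h=1+1/\tau$.

To obtain (A3), use (A1) together with

$$|A-vv'|=(1-h)|A|,\qquad\operatorname{tr}Q=\operatorname{tr}A^{-1}+\frac{\|A^{-1}v\|^2}{1-h}.$$

These give

$$r_{n-1}-r_n=\mathrm E\left[\log(1-h)+(p+1)\log\frac n{n-1}+\frac{(n-1)\|A^{-1}v\|^2}{1-h}-\operatorname{tr}A^{-1}\right].$$

Since $\operatorname{tr}A^{-1}=\sum_i\|A^{-1}v_i\|^2$, we may replace $\operatorname{tr}A^{-1}$ by $n\|A^{-1}v\|^2$ under the expectation. We may likewise replace $p+1$ by $nh$. This yields (A3). ∎

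Because $nh\ge1$ and $\|A^{-1}v\|^2\ge h^2/s$, we have

$$D\ge H(h)+\ell_n\left(h-\frac1n\right),\qquad H(h)=\frac{h^2(nh-1)}{(1-h)s}-g(h)+g(1/n).$$

Taking expectations gives

$$n^2(r_{n-1}-r_n)>n^2\,\mathrm E[H(h)]+p/2.\tag{A4}$$

### A.2. A Pointwise Minorant

We first check (6). We have $\Phi'(t)=t(1-2t)/(1-t)$, $\Phi(0)=0$, and $\Phi(2/3)=10/9-\log3>0$. Hence

$$\Phi(t)\ge0\qquad(0\le t\le2/3).\tag{A5}$$

For $T\ge2$ and $t=T/(1+T)$, concavity of the logarithm gives

$$-\Phi(t)\le\log(1+T)-\log3\le(T-2)/3\le T^2/24.$$

Thus $c\le1/24$. Taking $T=4$ gives $c\ge(\log5-1.44)/16>1/128$. The maximum in (4) is attained, because the function being maximized is continuous, is nonpositive for $T\le2$, and tends to zero at infinity.

**LEMMA A.2.** *Let $n\ge3$ and $1\le k\le n/3$. For $\rho\ge0$, put*

$$s=1+\rho,\qquad h_0=\frac{s}{n+\rho},\qquad t=\frac{\rho}{n+\rho},\qquad\nu(\rho)=2\max(t-k/n,0)\,h_0^2,$$

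*and*

$$e(\rho)=\begin{cases}\min\{1,(\rho-k)^2\}/128&(\rho\le2n),\\ c(\rho-k)^2&(\rho>2n,\ k<n/10),\\ 0&(\rho>2n,\ k\ge n/10).\end{cases}$$

*Then, for every $h\in[1/n,1)$,*

$$n^2\left\{H(h)+\nu(\rho)\left(\frac1h-\frac1{h_0}\right)\right\}\ge2k(nh-1)-k\rho-\frac{k^2}2-e(\rho).\tag{A11}$$

*Proof.* Put $a=1/n$, $\gamma=k/n$, and $T=\rho/n=t/(1-t)$. Then

$$a\le\gamma\le1/3,\qquad h_0-a=(1-a)t,\qquad T-t=tT.$$

Also, $\rho\le2n$ if and only if $t\le2/3$.

*Step 1: A supporting inequality at $h_0$.* Direct calculation, using $(1-h_0)s=(n-1)h_0$, gives

$$H(h_0)=\Phi(t)-at^2,\qquad H'(h_0)=2t.$$

For $0\le m\le t$, consider

$$J(h)=H(h)-2mh+2(t-m)h_0^2/h\qquad(0<h<1).$$

Then $J'(h_0)=0$. Expanding $H$ in powers of $h$ gives

$$h^2J'(h)=-2(t-m)h_0^2-2mh^2-\left(1+\frac2s\right)h^3+\sum_{j\ge3}\left\{\frac{j(n-1)}s-1\right\}h^{j+1}.$$

The coefficients are nonpositive up to some power $h^b$ and positive afterward. Hence $h^{2-b}J'(h)$ is increasing, as in Descartes' rule of signs, and $J$ attains its minimum at $h_0$. That is,

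$$H(h)+2(t-m)h_0^2\left(\frac1h-\frac1{h_0}\right)\ge H(h_0)+2m(h-h_0).\tag{A6}$$

*Step 2: The value at $h_0$.* Define

$$G=H(h_0)-2\gamma(h_0-a)+\gamma T+\frac{\gamma^2}2=\Phi(t)+\gamma(T-2t)+\frac{\gamma^2}2+at(2\gamma-t).$$

We show that

$$G\ge0\ \text{ if }t\le2/3\text{ or }\gamma\ge1/10,\qquad\text{and}\qquad G\ge-c(T-\gamma)^2\ \text{ always.}\tag{A7}$$

Since $\Phi(t)=t^2/2-\sum_{j\ge3}t^j/j\ge t^2/2-t^2T/3$, we have

$$G\ge\frac{(t-\gamma)^2}2+tT\left(\gamma-\frac t3\right)+at(2\gamma-t).\tag{A8}$$

Thus $G\ge0$ if $t\le2\gamma$.

Now let $t>2\gamma$, and put $Y=1-tT$. Because $a\le\gamma$,

$$G\ge G_1=\Phi(t)-\gamma tY+\gamma^2\left(\frac12+2t\right).\tag{A9}$$

There are three cases.

(i) Suppose that $Y\ge0$. Then $t<2/3$ and $Y\le1$. The series for $\Phi$ gives

$$\frac{2\Phi(t)}{t^2}\ge1-\frac{2t}3-\frac{tT}2=\frac12-\frac{2t}3+\frac Y2.$$

Therefore

$$(1+4t)\frac{2\Phi(t)}{t^2}-Y\ge(1+4t)\left(\frac12-\frac{2t}3\right)+\left(2t-\frac12\right)Y\ge0.$$

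For the last inequality, both terms are nonnegative if $t\ge1/4$. If $t<1/4$, the first is at least $1/2$ and the second is at least $-1/2$. Since $Y\ge Y^2$, the discriminant of $G_1$ as a quadratic in $\gamma$ is nonpositive. Hence $G_1\ge0$.

(ii) Suppose that $Y<0$ and $t\le2/3$. Then $G_1\ge0$ by (A5).

(iii) Suppose that $t>2/3$. Then $-tY=T(t^2+t-1)\ge T/9$. By (4) and (6),

$$G_1+c(T-\gamma)^2\ge\{\Phi(t)+cT^2\}+\gamma T(1/9-2c)\ge0.$$

If also $\gamma\ge1/10$, then $G_1\ge f(t)+1/100$, where $f(t)=\Phi(t)+(T-2t-t^2)/10$. With $z=1/(1-t)$,

$$f'(t)=\frac{(z-1)(z-3)(z-6)}{10z}-\frac1{10}.$$

This derivative is negative for $3\le z\le6$, at least $-1/10$ for $6\le z\le7$, and positive for $z\ge7$. The range $6\le z\le7$ is an interval of length $1/42$ in $t$. Hence

$$f(t)\ge f(5/6)-\frac1{420}=\frac{43}{24}-\log6-\frac1{420}>-0.003,$$

and $G_1>0$. This completes the proof of (A7).

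*Step 3: The case $t\ge\gamma$.* By (A6) with $m=\gamma$,

$$H(h)+\nu(\rho)\left(\frac1h-\frac1{h_0}\right)-2\gamma(h-a)+\gamma T+\frac{\gamma^2}2\ge G.$$

Multiplying by $n^2$ and using (A7) gives (A11).

*Step 4: The case $t<\gamma$ and $nh<s$.* Here $\nu(\rho)=0$ and $T\le1/2$. Moreover, $h-h_0\le s/n-h_0=(a+T)t$. By (A6) with $m=t$ and by (A8),

$$\begin{aligned}H(h)-2\gamma(h-a)+\gamma T+\frac{\gamma^2}2&\ge G-2(\gamma-t)(a+T)t\\&\ge\frac{(\gamma-t)^2}2-tT\left(\gamma-\frac{5t}3\right).\end{aligned}$$

The last expression is nonnegative if $\gamma\le5t/3$. Otherwise it is at least $(\gamma^2-3\gamma t+8t^2/3)/2$, which is a positive definite quadratic form. Thus (A11) holds.

*Step 5: The case $t<\gamma$ and $nh\ge s$.* Here $\nu(\rho)=0$ and $\rho\le2n$. Put $x=nh$, $u=x-1$, and $d=x-s=u-\rho$, so that $0\le d\le u$. Since $g'(h)=h/(1-h)$, we have $g(h)-g(a)\le(h^2-a^2)/\{2(1-h)\}$. Hence

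$$n^2H(h)\ge\frac u{1-h}\left(\frac{x^2}s-\frac{x+1}2\right)\ge u\left(\frac u2+d+\frac{d^2}s\right).$$

With $z=k-u-d$, this gives

$$n^2H(h)-2ku+k\rho+\frac{k^2}2\ge\frac{z^2}2-\frac{(s-2u)d^2}{2s}.\tag{A10}$$

If $s\le2u$, the right side is nonnegative. Otherwise

$$0<s-2u=1-u-d\le z.$$

In this case $2d\le u+d<1$ and $k-\rho=z+2d\ge2d$. The right side of (A10) is then at least

$$\frac{z^2-zd^2}2\ge-\frac{d^4}8\ge-\frac{\min\{1,(k-\rho)^2\}}{128}.$$

This proves (A11) in the remaining case. ∎

### A.3. Proof of Theorem 1

By (8), we have $\mathrm E[nh-1]=\mathrm E[\rho]=p$ and $\mathrm E[\nu(\rho)(1/h-1/h_0)]\le0$. Taking expectations in (A11) and using (A4), we obtain, for every $k\in[1,n/3]$,

$$n^2(r_{n-1}-r_n)>\frac p2+kp-\frac{k^2}2-\mathrm E[e(\rho)].\tag{A12}$$

Under Condition 1, take $k=\max(1,n/10)$. Then $k\le2p$ and $e(\rho)\le1/128$. The right side of (A12) is therefore at least $p/2-1/128>0$.

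If $n\ge3p$, take $k=p$. By (6), $e(\rho)\le c(\rho-p)^2$ for all $\rho$. Hence

$$n^2(r_{n-1}-r_n)>\frac{p(p+1)}2-c(\beta-p^2)=c(K_p-\beta),$$

which is (7). Since $n<3p$ is covered by Condition 1, this also proves the assertion under Condition 2.

Under Condition 3, we may again assume $n\ge3p$ and take $k=p$. Then

$$\mathrm E[e(\rho)]\le\frac1{128}+c\,\mathrm E[\rho^2\,1(\rho>2n)]\le\frac1{128}+\frac{11p^2}{24}<\frac{p(p+1)}2,$$

and (A12) gives the result. ∎

### A.4. Proof of Theorem 2

*A common construction.* Let $b$ be a random vector in $\mathbb R^p$ with mean zero and covariance matrix $I_p$. Suppose that

$$\mathrm P(|\omega_0+\omega_1'b|\le\delta)\le C_0\delta\tag{A13}$$

for all $\delta>0$ and all unit vectors $(\omega_0,\omega_1')'$.

Condition (A13) holds if $b$ is bounded and has a bounded density. Indeed, $|\omega_0+\omega_1'b|\ge1/2$ when $\|\omega_1\|$ is small, and otherwise $\omega_1'b$ has a uniformly bounded density. It also holds for $b\sim\mathrm N_p(0,I_p)$ with an absolute constant $C_0$, because the density of $\mathrm N(\omega_0,1-\omega_0^2)$ is uniformly bounded on $[-1/4,1/4]$.

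Choose $V\ge1$ and $\eta\in(0,1)$ such that $\sigma^2=1-\eta+\eta V\le2$. Let $y=Rb$, where $R>0$ is independent of $b$ and

$$R^2=\begin{cases}1/\sigma^2&\text{with probability }1-\eta,\\V/\sigma^2&\text{with probability }\eta.\end{cases}$$

We call an observation *ordinary* in the first case and *outlying* in the second. The vector $y$ has mean zero and covariance matrix $I_p$, and $R^2\ge1/2$.

We use the following case of Theorem 4 of Mourtada (2022). Suppose that $m$ independent copies of a vector in $\mathbb R^q$ have second-moment matrix $I_q$, and that each unit linear form of the vector lies in $[-\delta,\delta]$ with probability at most $C_0\delta$ for every $\delta>0$. If $m\ge6q$, the smallest eigenvalue $\Lambda$ of their sample second-moment matrix satisfies

$$\mathrm P(\Lambda\le z)\le(C_0'z)^{m/6}\qquad(0<z<1),$$

where $C_0'$ depends only on $C_0$. In particular, $\mathrm E[\Lambda^{-4}]$ is bounded in terms of $C_0$ if also $m\ge30$.

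At least half of $y_2,\ldots,y_n$ are of the same type. Condition on the types, and apply the above bound to the corresponding vectors $(1,b_i')'$. Since $R^2\ge1/2$, the variable $w=n\|Q\|$ satisfies

$$\mathrm E[w^4]\le C_1\qquad(n\ge61p),\tag{A14}$$

where $C_1$ depends only on $C_0$. In particular, $r_{n-1}$ and $r_n$ are finite. Note that $w$ is independent of $y_1$ and of its type.

Since $A^{-1}v=Qv/(1+\tau)$, we can write (A3) as

$$D=\frac{(nh-1)\|Qv\|^2}{1+\tau}-g(h)+\ell_nh.\tag{A15}$$

The first term lies between $0$ and $wh^2$. Also $h\le\tau\le ws/n$ and $0\le g(h)\le\tau^2/2$. Consequently,

$$|D|\le(w+w^2+w^3)\frac{s^2}{n^2},\qquad D\le w+2-\log(1+\tau).\tag{A16}$$

*Proof of Part 1.* Choose $\kappa>0$ with $K_p<p^2(1+\kappa)<K$. Let $b$ be uniform on a thin spherical shell, scaled to have covariance matrix $I_p$. Let $T_*$ attain the maximum in (4), and set

$$V=nT_*/p,\qquad\eta=\kappa/V^2.$$

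Keep the shell fixed, and let $n\to\infty$. Then $\sigma\to1$ and $\beta\to(1+\kappa)\mathrm E\|b\|^4$. With probability tending to one, none of $y_2,\ldots,y_n$ is outlying. The law of large numbers therefore gives $nQ\to I_{p+1}$ in probability.

Given that $y_1$ is ordinary, put $s_0=1+\|b_1\|^2$. By (A15),

$$n^2D\to s_0(s_0-1)-\frac{s_0^2}2+\frac{s_0}2=\frac{\|b_1\|^4+\|b_1\|^2}2$$

in probability.

Given that $y_1$ is outlying, put $T=T_*\|b_1\|^2/p$. Then $\tau\to T$ and $n\|Qv\|^2\to T$, so $D\to\Phi(T/(1+T))$ in probability.

In the first case $s$ is bounded, and in the second case $s/n$ is bounded. By (A14) and (A16), the two sequences are bounded in $L^{4/3}$, so their expectations converge. Therefore

$$n^2(r_{n-1}-r_n)\to\frac{\mathrm E\|b\|^4+p}2+\frac{\kappa p^2}{T_*^2}\,\mathrm E\left[\Phi\!\left(\frac T{1+T}\right)\right].\tag{A17}$$

As the thickness of the shell tends to zero, $\|b\|^2\to p$ uniformly. The limiting kurtosis then tends to $p^2(1+\kappa)<K$, and the right side of (A17) tends to

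$$\frac{p(p+1)}2-c\kappa p^2=c\{K_p-p^2(1+\kappa)\}<0.$$

Fixing a sufficiently thin shell proves Part 1.

*Proof of Part 2.* Let $b\sim\mathrm N_p(0,I_p)$, so that $C_1$ is an absolute constant, and let $n\ge61p$. For an ordinary observation, $\mathrm E[s^2]\le\mathrm E(1+\|b\|^2)^2\le6p^2$. By (A14) and (A16),

$$\mathrm E[D\mid y_1\text{ is ordinary}]\le C_2p^2/n^2,$$

where $C_2>0$ is absolute and does not depend on $V$ or $\eta$.

Set $V=T_0n/p$, with $T_0\ge1$ to be chosen. The function $z\mapsto\log(1+1/z)$ is convex and decreasing, so (A2) gives

$$\mathrm E[\log(1+\tau)\mid y_1]\ge\log\{1+s/(n-1)\}.$$

For an outlying observation, $s/(n-1)\ge T_0\|b_1\|^2/(2p)$. Concavity of the logarithm gives $\mathrm E\log(\|b\|^2/p)\ge\mathrm E\log\chi_1^2>-2$. Hence, by (A16),

$$\mathrm E[D\mid y_1\text{ is outlying}]\le C_1^{1/4}+4-\log(T_0/2).$$

Fix the absolute constant $T_0$ so that this is at most $-1$, and put $\eta=2C_2p^2/n^2$.

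If $n\ge Cp$ with $C=\max(61,2C_2T_0)$, then $\eta V\le1$. Thus $\eta<1$ and $\sigma^2\le2$, as the construction requires. Finally,

$$r_{n-1}-r_n=\mathrm E[D]\le C_2p^2/n^2-\eta<0.\qquad∎$$

### A.5. Proof of Corollary 1

We use the standardization of Appendix A.1 and put $h_i=v_i'A^{-1}v_i$. Block inversion of $(A-\lambda v_iv_i')/(n-\lambda)$ gives

$$\psi(y_i|\hat\theta_i(\lambda))=p\log(2\pi)-1+\log\left|\frac A{n-\lambda}\right|+\log(1-\lambda h_i)+\frac{(n-\lambda)h_i}{1-\lambda h_i}.$$

Its derivative with respect to $\lambda$ is

$$\frac1{n-\lambda}\left\{p+\frac{(nh_i-1)^2}{(1-\lambda h_i)^2}\right\}>0.$$

Both $\mathrm{CV}(0)$ and $\mathrm{CV}(1)$ are integrable when $r_{n-1}<\infty$. Hence $\mathrm E[\mathrm{CV}(\lambda)]$ is strictly increasing on $[0,1]$, and it is continuous by dominated convergence.

At the right endpoint, $\mathrm E[\mathrm{CV}(1)]=nr_{n-1}$. At the left endpoint,

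$$R_{\rm PD}-\mathrm E[\mathrm{CV}(0)]=n\left\{\mathrm E[\operatorname{tr}S^{-1}+\bar y'S^{-1}\bar y]-p\right\}>0,$$

because $\mathrm E[\operatorname{tr}S^{-1}]\ge p^2/\mathrm E[\operatorname{tr}S]=np/(n-1)$. The two assertions now follow from Theorems 1 and 2. ∎
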